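# A Short Proof of the Lasso-OD Error Bound for Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit fixed-budget best-arm identification in a $K$-armed linear bandit whose unknown parameter has $s$ nonzero entries out of $d$. Yavas and Tan (2023) bound the error probability of their two-phase algorithm, Lasso-OD, using a Lasso oracle inequality and a modification of the elimination analysis of Yang and Tan (2022). We give a short, self-contained proof that needs neither. If the algorithm errs, then one of $2d+K-1$ linear forms in the noise is large, and the theorem is a union bound over these forms. We also show that the number of rounds and the rounding term in the printed theorem need correction, since the inequality can fail as printed. Our bound holds for every budget and implies the corrected statement. It has a smaller pre-factor, and its second-phase exponent is asymptotically attained.

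## 1 Introduction

In a stochastic multi-armed bandit, an agent repeatedly selects one of $K$ arms and observes a noisy reward. In a linear bandit, the mean rewards are linear functions of one unknown vector $\theta^*\in\mathbb R^d$. The *fixed-budget best-arm identification* (BAI) problem allows the agent $T$ pulls, after which it must name the arm with the highest mean.

For unstructured arms, Audibert et al. (2010) develop Successive Rejects, and Karnin et al. (2013) develop Sequential Halving. Shahrampour et al. (2017) analyze general elimination schedules. For linear bandits, Yang and Tan (2022) combine halving with the G-optimal design in the OD-LinBAI algorithm. For sparse $\theta^*$, Yavas and Tan (2023) propose Lasso-OD, which selects coordinates by the thresholded Lasso (TL) of Zhou (2009) and runs OD-LinBAI on them. Their main result, Theorem 3, is a non-asymptotic bound on its error probability. All our references to that paper are to the arXiv version of November 2023.

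Theirs is the only proof of this bound that we know. For phase 1, it derives the oracle inequality of Bühlmann and van de Geer (2011, Th. 6.1), extracts an $\ell_1$ bound, and thresholds as in Ariu et al. (2022). For phase 2, it imports a rounding estimate from Fiez et al. (2019) and reruns, with modifications, the proofs of two lemmas and a theorem of Yang and Tan (2022). This gives separate estimates for the first and later rounds, which are then summed.

In this paper, we replace both chains by direct arguments built from known ideas. Pairing the Lasso optimality condition with the error vector is a device of Koltchinskii et al. (2011) and Sun and Zhang (2012), and our inequality (11) is a case of van de Geer (2014, eq. (1.2)). We count false positives as Ariu et al. (2022) and Yavas and Tan (2023) do. Comparing the best arm with the worst active arms appears in Audibert et al. (2010), Shahrampour et al. (2017), and Yavas and Tan (2023, App. D). Lemma 1 is the classical efficiency bound for the rounding method of Pukelsheim and Rieder (1992). We prove each of these steps in the form needed.

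**Contributions**

1. We analyze phase 1 by one coordinatewise sign check. This removes the oracle inequality, together with the comparison of objective values and the absorption of the prediction error used to prove it.
2. We analyze phase 2 by one pairwise comparison for each rank $j=2,\dots,K$. No per-round elimination lemma or summation over rounds is needed, and rounding is handled by a one-line invariant.
3. We show that the printed theorem needs three corrections, and we prove the corrected theorem in a slightly stronger form. We also recover the printed inequality verbatim for large budgets under the tuning of Yavas and Tan.

The whole proof consists of Appendices A–C and the proof of Theorem 3 in Section 4.3.

## 2 Problem Formulation

There are $K\ge2$ known arm vectors $a(1),\dots,a(K)\in\mathbb R^d$. Pulling arm $A_t$ at time $t$ returns $y_t=\langle\theta^*,a(A_t)\rangle+\eta_t$, where the $\eta_t$ are independent and 1-subgaussian. Thus, for a fixed vector $g$ and $x>0$,

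$$\mathbb P[g^\top\eta\ge x]\le \exp\{-x^2/(2\sigma^2)\}\qquad\text{whenever }\|g\|_2^2\le\sigma^2. \tag{1}$$

The means $\mu_k=\langle\theta^*,a(k)\rangle$ are indexed so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and $\Delta_k=\mu_1-\mu_k$. The agent's answer is $\hat I$. For $q\ge2$, the hardness parameter is

$$H(q)=H_{2,\mathrm{lin}}(q)=\max_{2\le i\le \min\{q,K\}} \frac{i}{\Delta_i^2}. \tag{2}$$

**Notation:** We write $u_J$ for the restriction of $u$ to the coordinates in $J$, and $\|u\|_V^2=u^\top Vu$. A distribution $\pi$ on the arms has Gram matrix $M(\pi)=\sum_i\pi_i\,a(i)a(i)^\top$.

**Model assumptions:** The support $S$ of $\theta^*$ has size $s$, and $\theta_{\min}=\min_{j\in S}|\theta_j^*|$. The assumption $|\mu_k|\le1$ is needed only in Corollary 1.

## 3 The Algorithm: Lasso-OD

The algorithm takes budgets $T_1+T_2=T$ and parameters $\lambda_{\mathrm{init}},\lambda_{\mathrm{thres}}>0$. We abbreviate $\lambda=\lambda_{\mathrm{init}}$ and $c=\lambda_{\mathrm{thres}}/\lambda$.

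Both phases use the procedure $\mathrm{ROUND}(\pi,n)$, which distributes $n$ pulls over the $\ell$ support points of $\pi$. It starts from $n_i=\lceil(n-\ell/2)\pi_i\rceil$. While $\sum_in_i<n$, it increments a count that minimizes $n_i/\pi_i$. While $\sum_in_i>n$, it decrements a count that maximizes $(n_i-1)/\pi_i$.

### 3.1 Phase 1 (TL)

The agent rounds an E-optimal design, that is, a maximizer of the smallest eigenvalue of $M(\pi)$, to $T_1$ pulls. Let the rows of $X\in\mathbb R^{T_1\times d}$ be the pulled vectors, and let $y=X\theta^*+\eta$ be the rewards. The agent computes

$$\hat\theta\in\arg\min_\theta\ \frac1{T_1}\|y-X\theta\|_2^2+\lambda\|\theta\|_1,\qquad \hat S=\{j:|\hat\theta_j|\ge\lambda c\}. \tag{3}$$

### 3.2 Phase 2 (OD-LinBAI)

The arm vectors are restricted to $\hat S$. Let $m$ be their new dimension. OD-LinBAI presumes $m\ge2$, so we pad with zero coordinates if necessary.

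There are $R=\lceil\log_2m\rceil$ rounds of $\lfloor T_2/R\rfloor$ pulls each, and the last round also receives any remainder. Starting from $\mathcal A_0=\{1,\dots,K\}$, round $r$ works in the span of the active arms $\mathcal A_{r-1}$ and does the following.

1. Find a G-optimal design, that is, a distribution $\pi$ on $\mathcal A_{r-1}$ minimizing $\max_{i\in\mathcal A_{r-1}}\|a(i)\|^2_{M(\pi)^{-1}}$. As in Yang and Tan (2022, Th. 1 and Alg. 1), it is chosen with at most $m(m+1)/2$ support points.
2. Pull arms according to ROUND, and compute least-squares estimates $\hat\mu_i$ from this round's rewards.
3. Let $\mathcal A_r$ consist of the $\lceil m/2^r\rceil$ active arms with the highest estimates, or of all active arms if there are fewer.

The output $\hat I$ is the single arm in $\mathcal A_R$.

## 4 Main Results

We state one bound for each phase and then combine them.

### 4.1 Thresholded Lasso

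Let $M=X^\top X/T_1$.

**Definition 1 (Compatibility constant).** The constant $\phi^2=\phi^2(M,s)$ is the largest number such that

$$\phi^2\|u_J\|_1^2\le s\,u^\top Mu\qquad\text{whenever } |J|=s \text{ and } \|u_{J^c}\|_1\le3\|u_J\|_1. \tag{4}$$

Assume that $\phi^2>0$, and set

$$b=\frac4{\phi^2},\qquad s_1=\Big\lfloor s\Big(1+\frac bc\Big)\Big\rfloor,\qquad x_{\max}^2=\max_jM_{jj}. \tag{5}$$

**Theorem 1.** *If $\theta_{\min}\ge\lambda(c+bs)$, then with probability at least $1-2d\exp\{-T_1\lambda^2/(32x_{\max}^2)\}$, we have $S\subseteq\hat S$ and $|\hat S|\le s_1$.*

This is Theorem 1 of Yavas and Tan (2023). Our proof is in Appendix B.

### 4.2 Upper Bound on the Error Probability of OD-LinBAI

For an integer $q\ge2$, define

$$\tilde T_q=\Big\lfloor\frac{T_2}{\lceil\log_2q\rceil}\Big\rfloor,\qquad \tau_q=\Big(1+\frac2q\Big)\Big(\tilde T_q-\frac{q(q+1)}2\Big). \tag{6}$$

**Theorem 2.** *On every instance of dimension $m\le q$, OD-LinBAI with budget $T_2$ satisfies*

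$$\mathbb P[\hat I\ne1]\le(K-1)\exp\Big\{-\frac{\tau_q}{16H(q)}\Big\}. \tag{7}$$

The proof is in Appendix C. Appendix E shows that, for every even $q\ge4$, the exponent is attained as $T_2\to\infty$.

### 4.3 Upper Bound on the Error Probability of Lasso-OD

We take $s_1\ge2$, as the original statement does implicitly by dividing by $\log_2s_1$. Write $\tilde T=\tilde T_{s_1}$ and $\epsilon=s_1^2/\tilde T$.

**Theorem 3.** *Suppose that $\theta_{\min}\ge\lambda(c+bs)$. For all budgets $T_1$ and $T_2$, Lasso-OD satisfies*

$$\mathbb P[\hat I\ne1]\le(K-1)\exp\Big\{-\frac{\tau_{s_1}}{16H(s_1)}\Big\}+2d\exp\Big\{-\frac{T_1\lambda^2}{32x_{\max}^2}\Big\}. \tag{8}$$

*In particular, if $\epsilon\le1$, then*

$$\mathbb P[\hat I\ne1]\le(K-1)\exp\Big\{-\frac{\tilde T}{16(1+\epsilon)H(s_1)}\Big\}+2d\exp\Big\{-\frac{T_1\lambda^2}{32x_{\max}^2}\Big\}. \tag{9}$$

*Proof.* Condition on an outcome of phase 1 with $S\subseteq\hat S$ and $|\hat S|\le s_1$. Restriction to $\hat S$ changes no mean, and the noise of phase 2 is independent of phase 1. So Theorem 2 applies with $q=s_1$. Theorem 1 bounds the probability of all other outcomes, which proves (8).

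The ratio $\tau_{s_1}/\tilde T=(1+\frac2{s_1})(1-\epsilon\frac{s_1+1}{2s_1})$ is affine in $\epsilon$. It is at least $1$ at $\epsilon=0$, and it equals $(s_1^2+s_1-2)/(2s_1^2)\ge\frac12$ at $\epsilon=1$. It therefore dominates the convex function $1/(1+\epsilon)$ on $[0,1]$, which proves (9). ∎

**Comparison with the printed statement.** Theorem 3 of Yavas and Tan (2023) has the same second term, and its first term is printed as

$$(K+\log_2d)\exp\Big\{-\frac{\lfloor T_2/\log_2s_1\rfloor}{16(1+s_1^2/T_2)H(s_1)}\Big\}. \tag{10}$$

Their proof substitutes $T_2$ and $s_1$ into their Theorem 2. That substitution gives the exponent in (9), not the one in (10). Their proof also applies a rounding estimate at all budgets, although it can fail at small ones. The following proposition, proved in Appendix E, shows that all three corrections are necessary.

**Proposition 1.** *Even with the pre-factor $K+\log_2d$, inequality (9) becomes false if*

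*(a) $\lceil\log_2s_1\rceil$ is replaced by $\log_2s_1$;*

*(b) the factor $1+\epsilon$ is replaced by $1+s_1^2/T_2$; or*

*(c) the condition $\epsilon\le1$ is omitted.*

*On the other hand, the printed bound holds if $T_2\ge s_1^3\log_2s_1$ and either $b\ge2c$ or $s_1$ is a power of two.*

The tuning of Yavas and Tan has $b=sc$, so the last assertion covers it for $s\ge2$. With that tuning, Theorem 3 gives their balanced bound, subject to the same corrections.

**Corollary 1.** *Let $s\ge2$, $K\ge s+s^2$, and $|\mu_k|\le1$ for all $k$. Suppose that*

$$c=\frac bs,\qquad \lambda^2=\frac{24\,\theta_{\min}^2}{25\,b^2(s+s^2)},\qquad \frac{T_1}{T_2}\ge\frac{25\,b^2x_{\max}^2}{3\,\theta_{\min}^2\log_2(s+s^2)}.$$

*Then $s_1=s+s^2$, and for $\epsilon\le1$,*

$$\mathbb P[\hat I\ne1]\le(K-1+2d)\exp\Big\{-\frac{\tilde T}{16(1+\epsilon)H(s+s^2)}\Big\}.$$

The calculation is in Appendix D.

## 5 Conclusion

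Lasso-OD succeeds unless one of $2d$ signed noise correlations is large in phase 1 or one of $K-1$ comparisons goes wrong in phase 2. Applying (1) to these events proves the error bound. The argument uses no property of the E-optimal design, so it applies to any fixed phase-1 design with $\phi^2>0$.

## Appendix A: A Property of ROUND

**Lemma 1.** *If $\pi$ has $\ell<n$ support points, then $\mathrm{ROUND}(\pi,n)$ returns counts $n_i\ge(n-\ell)\pi_i$.*

*Proof.* The inequality holds at the start, and increments preserve it. A maximum is at least a weighted average, so just before $n_j$ is decremented,

$$\frac{n_j-1}{\pi_j}\ge\sum_i\pi_i\frac{n_i-1}{\pi_i}=\sum_in_i-\ell>n-\ell.$$

Hence decrements preserve it too. ∎

## Appendix B: Proof of Theorem 1

Let $w=X^\top\eta/T_1$. Apply (1) to the $2d$ forms $\pm w_j$, with $\sigma^2=x_{\max}^2/T_1$. This shows that $\|w\|_\infty\le\lambda/4$ with the stated probability. We work on this event.

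Put $u=\hat\theta-\theta^*$, $\alpha=\|u_S\|_1$, and $\beta=\|u_{S^c}\|_1$. The first-order condition for (3) is

$$Mu=w-\tfrac\lambda2z,\qquad\text{where } |z_j|\le1\text{ and }z_j\hat\theta_j=|\hat\theta_j|.$$

For $j\in S$, it gives $u_j(Mu)_j\le\frac{3\lambda}4|u_j|$. For $j\notin S$, we have $u_j=\hat\theta_j$, so it gives $u_j(Mu)_j\le-\frac\lambda4|u_j|$. Summing over $j$,

$$0\le u^\top Mu\le\tfrac\lambda4(3\alpha-\beta). \tag{11}$$

Thus $\beta\le3\alpha$, and (4) yields $4\alpha^2/(bs)\le3\lambda\alpha/4$. Hence $\alpha\le\frac3{16}\lambda bs$, and both $\alpha$ and $\beta$ are at most $\lambda bs$.

Every $j\in S$ now has $|\hat\theta_j|\ge\theta_{\min}-\alpha\ge\lambda c$, so $S\subseteq\hat S$. Every $j\in\hat S\setminus S$ contributes at least $\lambda c$ to $\beta$, so $|\hat S\setminus S|\le bs/c$. ∎

## Appendix C: Proof of Theorem 2

Let $n=\tilde T_q-q(q+1)/2$. We may assume $n>0$, since otherwise (7) is trivial.

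**One event for each rank.** Rank the active arms by index, so that the arm of rank $j$ has index at least $j$. For each $j\in\{2,\dots,K\}$, there is exactly one round in which the number of active arms drops below $j$, and this round is not random. Let $\mathcal B_j$ be the event that, in this round, arm 1 is active and the arm $i$ of rank $j$ has $\hat\mu_i\ge\hat\mu_1$.

Suppose that a round eliminates arm 1 and keeps $k$ arms. These $k$ arms cannot all have ranks in $\{2,\dots,k\}$. So one of them has a rank $j>k$, and $\mathcal B_j$ occurs. It therefore suffices to prove $\mathbb P[\mathcal B_j]\le\exp\{-\tau_q/(16H(q))\}$ for each $j$.

**The probability of one event.** Condition on the history before the round that defines $\mathcal B_j$, and suppose that arm 1 is active. This fixes the arm $i$ of rank $j$, the design $\pi$, and the pulls of the round.

Let the round keep $k$ arms, and let the active arms span a space of dimension $\rho$. Then $\rho\le2k$, because the first round starts in dimension $m\le2k$ and every later round starts with at most $2k$ arms. Also $\rho\le q$ and $k+1\le\min\{i,q\}$. By (2),

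$$\frac{\Delta_i^2}{\rho}\ge\frac{\Delta_{k+1}^2}{\rho}\ge\frac{k+1}{\rho\,H(q)}\ge\frac{1+2/q}{2H(q)}. \tag{12}$$

Every active vector $a$ satisfies $\|a\|^2_{M(\pi)^{-1}}\le\rho$ (Kiefer and Wolfowitz, 1960). Indeed, at a maximizer $\nu$ of $\log\det M(\nu)$, the derivative toward the point mass at $a$ is $\|a\|^2_{M(\nu)^{-1}}-\rho\le0$, and a G-optimal design does at least as well as $\nu$.

Let $V=\sum_ta(A_t)a(A_t)^\top$, summed over the round. Lemma 1 gives $V\succeq nM(\pi)$. With $v=a(i)-a(1)$, least squares gives

$$\hat\mu_i-\hat\mu_1=-\Delta_i+\sum_tg_t\eta_t,\qquad g_t=v^\top V^{-1}a(A_t),\qquad \|g\|_2^2=\|v\|^2_{V^{-1}}\le\frac{4\rho}n.$$

By (1) and (12), the conditional probability of $\mathcal B_j$ is at most

$$\exp\Big\{-\frac{n\Delta_i^2}{8\rho}\Big\}\le\exp\Big\{-\frac{\tau_q}{16H(q)}\Big\}.\qquad ∎$$

## Appendix D: Proof of Corollary 1

The choice $c=b/s$ gives $s_1=s+s^2$. The hypothesis of Theorem 3 becomes $(s+1/s)^2\le\frac{25}{24}(s+s^2)$. This is an equality for $s=2$, and for $s\ge3$ it follows from $2+s^{-2}\le s$.

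All gaps are at most 2, so $H(s_1)\ge s_1/4$. Therefore

$$\frac{T_1\lambda^2}{32x_{\max}^2}\ge\frac{T_2}{4s_1\log_2s_1}\ge\frac{\tilde T}{16H(s_1)},$$

and the second exponential in (9) is at most the first. ∎

## Appendix E: Proof of Proposition 1

This appendix is not used in the proof of Theorem 3.

**The instance.** Let $s\ge4$ be even, $d=s+1$, and $\theta^*=(\frac14,-1,\dots,-1,0)$, with standard Gaussian noise. The arms are:

- the best arm $e_1$, with mean $\frac14$;
- $s/2$ *rivals* $-e_1+je_d$ for $1\le j\le s/2$, with mean $-\frac14$;
- $N=\binom{s-1}2$ *pair arms* $(e_i+e_j)/2$ for $2\le i<j\le s$, with mean $-1$.

Then $K\le s^2$ and $16H(s)=32(s+2)$.

The arms span $\mathbb R^d$, so by Lemma 1 the smallest eigenvalue of $M$ is bounded away from zero for $T_1\ge2K$. By Cauchy–Schwarz, $\phi^2$ is at least this eigenvalue. Hence $b\le b_0$ for some $b_0$ independent of $T_1$. Take $c=2sb_0$ and $\lambda=1/(4(c+b_0s))$. Then $s_1=s$, and Theorem 1 applies. As $T_1\to\infty$, the second term of (9) vanishes and $\mathbb P[\hat S=S]\to1$.

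Suppose that $\hat S=S$. In round 1, let $\pi$ put mass $1/s$ on arm 1 and mass $2/(s(s-2))$ on each pair arm. For any nonsingular design, the design-weighted average of $\|a\|^2_{M(\pi)^{-1}}$ is $s$. For our design, this quantity equals $s$ at $\pm e_1$ and is constant on the pair arms by symmetry. It thus equals $s$ at every arm, so $\pi$ is G-optimal. It has $N+1$ support points.

Let $\tilde T>N+1$, so that every support point is pulled, and let arm 1 receive $t$ pulls. If their average is negative, all $s/2$ rivals beat arm 1, and it is eliminated. With $Q$ denoting the standard Gaussian tail,

$$\liminf_{T_1\to\infty}\mathbb P[\hat I\ne1]\ge Q(\sqrt t/4),\qquad\text{where } \ln Q(\sqrt t/4)\sim-t/32\text{ as }t\to\infty. \tag{13}$$

**Part (a).** Fix $s$ and let $T_2\to\infty$. Lemma 1, applied to the pair arms, gives $t\le\tilde T/s+N+1$. The lower bound in (13) is then at least $\exp\{-(1+o(1))\tilde T/(32s)\}$. This matches the exponent in (7) for $q=s$.

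For $s=10$, this exponent is asymptotic to $T_2/(32\cdot40)$. Without the ceiling, as in (10), the claimed exponent is asymptotic to $T_2/(32\cdot12\log_210)$. The latter is strictly larger because $10^3<2^{10}$, so the claim fails.

**Part (b).** Let $s\to\infty$ through powers of two, with $\tilde T=3N+s\sim\frac32s^2$ and $T_2=\tilde T\log_2s$. By Lemma 1, each pair arm receives at least $2(s-1)^2/(s(s-2))>2$ pulls, so $t\le s$. The lower bound in (13) is at least $\exp\{-(1+o(1))s/32\}$. Since $s^2/T_2\to0$, the claimed upper bound is $\exp\{-(1+o(1))3s/64\}$, which is smaller.

**Part (c).** Let $s\to\infty$ through powers of two, with $\tilde T=N+2$ and $T_2=\tilde T\log_2s$. Then $t\le2$, so the lower bound in (13) is at least $Q(\sqrt2/4)$. Here $\epsilon\to2$, and the claimed upper bound is $\exp\{-(1+o(1))s/192\}$, which tends to zero.

These failures do not depend on a choice among G-optimal designs. Replace $-e_1$ in the rivals by $-\gamma e_1$, with $\gamma<1$ close to 1. This preserves (13) and changes $H(s)$ by a factor arbitrarily close to 1. By the Kiefer–Wolfowitz theorem, all G-optimal designs share one Gram matrix and are supported where $\|a\|^2_{M(\pi)^{-1}}=s$. This now excludes the rivals. The remaining matrices $aa^\top$ are linearly independent, so $\pi$ is unique.

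**Validity of the printed bound.** Let $q$ be the largest power of two not exceeding $s_1$. We claim that $|\hat S|\le q$ on the event of Appendix B. This is immediate if $q=s_1$. Otherwise $b\ge2c$, and (4) and (11) give

$$\beta\le3\alpha-\frac{16\alpha^2}{\lambda bs}\le\frac9{64}\lambda bs.$$

Hence $2|\hat S|\le s(2+\frac{9b}{32c})\le s(1+\frac bc)$, so $|\hat S|\le s_1/2<q$.

We may therefore use this $q$ in the proof of (8). Since $\tilde T_q\ge\lfloor T_2/\log_2s_1\rfloor\ge q^3$,

$$\tau_q-\tilde T_q=\frac{2\tilde T_q}q-\frac{(q+1)(q+2)}2\ge0.$$

Together with $H(q)\le H(s_1)$, this shows that the right-hand side of (7) is at most (10). ∎
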